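# Traps for the Modulus-Based Shamanskii-Like Levenberg–Marquardt Method That No Backtracking Rule Can Escape

Claude

*Autonomous unpublished manuscript*

**Abstract**—The modulus-based Shamanskii-like Levenberg–Marquardt (LM) method of Ding, Fang, Wang and Sheng was claimed to converge globally on uniform P complementarity problems. We show that the claim is false and that no rule for choosing step sizes in $[0,1]$ repairs it. For every choice of the method's parameters, we construct a symmetric positive definite linear complementarity problem of order three and a convex body that contains no stationary point and that the iterates cannot leave. The generalized derivative of $|\cdot|$ at zero may be $-1$, $0$ or $1$. For the one-step method with B-subdifferential Jacobians, we also determine exactly when such a failure occurs. Step sizes in $[0,1]$ and LM parameters from a prescribed set $\mathcal T\subset(0,\infty)$ suffice to solve all symmetric positive definite problems of order $n$, from all starting points, if and only if $n\le2$, $\inf\mathcal T=0$ or $\sup\mathcal T=\infty$.

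**Index Terms**—Counterexample, global convergence, Levenberg–Marquardt method, line search, linear complementarity problem, modulus-based reformulation.

## I. INTRODUCTION

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The nonlinear complementarity problem asks for a vector $z$ with
$$z\ge0,\qquad F(z)\ge0,\qquad z^TF(z)=0. \tag{1}$$
It is a linear complementarity problem (LCP) when $F(z)=Mz+q$. The substitution $z=|x|+x$, which underlies the iterations of Bai [2], turns (1) into
$$H(x):=F(|x|+x)+x-|x|=0. \tag{2}$$
Up to scaling, $H$ is Robinson's normal map [3].

Hu et al. [4] applied a multi-step LM method to (2), and Chen and Ma [5] combined multi-step LM directions with a nonmonotone line search for smooth equations. Building on both, Ding, Fang, Wang and Sheng [1] proposed Algorithm NSLM. At $x_k$ it selects a generalized Jacobian $V_k\in\partial H(x_k)$, sets $y_0=x_k$, and computes
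$$y_{i+1}=y_i-(V_k^TV_k+t_kI)^{-1}V_k^TH(y_i),\qquad 0\le i<r, \tag{3}$$
where $t_k=\mu\|H(x_k)\|^\delta$, $\mu>0$ and $\delta\in[1,2]$. (Step 2 of [1] writes $F_k$ in $t_k$. Its analysis uses $H_k$, as we do.) A backtracking search then places $x_{k+1}$ on the segment $[y_0,y_r]$ or $[y_0,y_1]$. Theorem 2 of [1] asserts that the algorithm terminates or $V_k^TH(x_k)\to0$.

Several failures of related methods are known. The closest is due to Ben Gharbia and Gilbert [6]: with unit steps, the Newton-min method can cycle on P-matrix LCPs of order at least three, but not of smaller order. Dussault, Frappier and Gilbert [7] address the fact that its direction need not be a descent direction. In nonsmooth minimization, the gradient method can fail with an exact line search [8] or an Armijo–Wolfe search [9].

The nonconvergent examples in [6], [8] and [9] concern particular step-size rules, and other rules remove them. Small steps along subgradients find stationary points of semialgebraic functions when the iterates are bounded [10], and Newton's method can be globalized by following the Newton path [11]. The LM direction interpolates between these two directions, so one would expect suitable step sizes to work for it as well.

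This paper shows that they need not. To our knowledge, the examples below are the first in which the LM method fails on a strongly monotone complementarity problem for all step-size sequences in $[0,1]$ at once.

1) For every bound on $r$, and every compact range of positive values of $t_k/\|H(x_k)\|^\delta$, some symmetric positive definite LCP of order three confines the iterates to a convex body without stationary points (Theorem 1). The derivative of $|\cdot|$ at zero may be taken anywhere in $[-1,0]\cup\{1\}$. This disproves Theorem 2 of [1].

2) For $r=1$ and B-subdifferential Jacobians, the same holds for every compact range of positive values of $t_k$ itself (Theorem 2).

3) The second result is sharp. No such example exists in order two, or if $t_k$ may be arbitrarily small, or if it may be arbitrarily large (Theorem 3 and Corollary 2).

The cause is that the metric $V^TV+tI$ jumps together with the gradient $V^TH$. Reddi, Kale and Kumar [12] exploited a loosely analogous correlation in their counterexamples to Adam.

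Section II fixes the class of iterations. Section III constructs the traps, and Section IV proves sharpness. Section V gives an instance with explicit numbers, and Section VI concludes.

## II. PRELIMINARIES

Norms are Euclidean, and $e_i$ is the $i$th unit vector. Put $x^+=\max(x,0)$ and $x^-=\min(x,0)$, so that $x=x^++x^-$. It is convenient to halve $H$:
$$G(x)=\tfrac12H(x)=\tfrac12F(2x^+)+x^-.$$
Every element of $\partial H(x)$ has the form $2J$, where
$$J=F'(2x^+)\Theta+I-\Theta,\qquad \Theta=\operatorname{diag}(\theta_1,\dots,\theta_n). \tag{4}$$
Here $\theta_i=1$ at positive coordinates of $x$, $\theta_i=0$ at negative coordinates, and $\theta_i\in[0,1]$ at zero coordinates.

We call $J$ *admissible* at $x$ if all $\theta_i\in[0,\frac12]\cup\{1\}$, and *extreme* if all $\theta_i\in\{0,1\}$. The extreme matrices give the B-subdifferential. The experiments in [1] use $\theta_i=\frac12$ at zero coordinates, which is admissible. These restrictions matter only when an iterate has a coordinate exactly equal to zero.

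Let $D_t(J)=(J^TJ+tI)^{-1}J^T$. With the *normalized parameter* $t=t_k/4$, recursion (3) reads
$$y_0=x,\qquad y_{i+1}=y_i-D_t(J)G(y_i). \tag{5}$$

**Definition 1:** A *run of depth $R$* is a sequence $\{x_k\}$ in which $x_{k+1}$ is any point of $\operatorname{conv}\{y_0,\dots,y_R\}$. The points $y_i$ are given by (5) with $x=x_k$, some $t>0$ and some $J$ admissible at $x_k$. The run is *extreme* if it uses only extreme matrices.

No descent condition is imposed, and the choices may use any information, including the solution. The iterates of NSLM with admissible Jacobians form a run of depth $r$.

**Definition 2:** Let $\mathcal T\subset(0,\infty)$. A nonempty compact convex set $T$ is a *$(\mathcal T,R)$-trap* if $G$ has no zero in $T$ and $y_1,\dots,y_R\in\operatorname{int}T$ for all $x\in T$, all $t\in\mathcal T$ and all $J$ admissible at $x$. For an *extreme trap*, this is required only for extreme $J$.

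**Lemma 1:** Let $F(z)=Mz+q$, where $M$ is a P-matrix. The matrices $M\Theta+I-\Theta$ with all $\theta_i\in[0,1]$ have positive determinants and uniformly bounded inverses. Moreover, $G$ has a unique zero $x^*$, and $\|x-x^*\|\le C\|G(x)\|$ for a constant $C$.

*Proof.* The determinant is affine in each $\theta_i$, and at the vertices of the cube it equals $1$ or a principal minor of $M$. Compactness bounds the inverses. A zero exists because a P-matrix LCP is solvable [13]. Finally, $G(x)-G(x^*)=(M\Theta+I-\Theta)(x-x^*)$ for some such $\Theta$. □

**Lemma 2:** Let $T$ be a $(\mathcal T,R)$-trap.

1) A run of depth $R$ that starts in $T$ and has normalized parameters in $\mathcal T$ stays in $T$.

2) If $\mathcal T$ is compact, $T$ remains a trap after changes to $G$ and to the matrices (4) that are sufficiently small, uniformly on $T$.

3) If $F(z)=Mz+q$ and $s>0$, then $sT$ is a $(\mathcal T,R)$-trap for $Mz+sq$.

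The same statements hold for extreme traps and extreme runs.

*Proof.* Part 1) follows from convexity. For 2), the allowed triples $(x,t,\Theta)$ form a compact set on which $y_1,\dots,y_R$ are continuous. These points therefore keep a positive distance from the complement of $T$. By induction on $i$, small changes in the data move $y_i$ by less than this distance. For 3), replacing $(x,q)$ by $(sx,sq)$ multiplies $G$ by $s$ and leaves $J$ unchanged. □

## III. TRAPS AND THE FAILURE OF GLOBAL CONVERGENCE

All our examples belong to one family. For positive $\Lambda$, $b$ and $\varepsilon$, let
$$M=\begin{pmatrix}\Lambda&-\Lambda&-\Lambda b\\-\Lambda&\Lambda+\varepsilon&\Lambda(b+1)\\-\Lambda b&\Lambda(b+1)&\Lambda b^2+\Lambda^2/\varepsilon+1\end{pmatrix}. \tag{6}$$
This matrix is positive definite, since
$$z^TMz=\Lambda(z_1-z_2-bz_3)^2+\varepsilon(z_2+\Lambda z_3/\varepsilon)^2+z_3^2.$$

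We work in the region $\Omega$ where the first coordinate is positive and the third is negative. There $\Theta=\operatorname{diag}(1,\theta,0)$, and we write $J_\theta$ for (4). For $P>0$, set
$$J_0=\begin{pmatrix}\Lambda&0&0\\-\Lambda&1&0\\-\Lambda b&0&1\end{pmatrix},\qquad \nu=\begin{pmatrix}1\\1\\-\Lambda\end{pmatrix},\qquad p=\begin{pmatrix}P\\1\\-P\end{pmatrix},\qquad q=-2J_0p.$$
Write $x=p+(u,v-1,w)^T$, so that $v=v(x)$ is the second coordinate of $x$. Since $Me_2-e_2=-J_0\nu+\varepsilon e_2$, on $\Omega$ we have
$$G(x)=J_0(x-p-v^+\nu)+\varepsilon v^+e_2,\qquad J_\theta=J_0(I-\theta\nu e_2^T)+\theta\varepsilon e_2e_2^T. \tag{7}$$
In particular,
$$(1,1,0)\,G(x)=v^-+\varepsilon v^+-1. \tag{8}$$
The zero of $G$ is $x^*=p-e_2+\nu/\varepsilon$.

The third column of $M$ does not occur in (7), so (7) also makes sense for $\varepsilon=0$. In that case $J_1\nu=0$, and $G$ has no zero by (8). We construct traps for $\varepsilon=0$ and then apply Lemma 2.

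**Lemma 3:** Let $\Lambda=1$, $\varepsilon=0$ and $b=6\ell-3$ with $\ell>1$, and define $G$ on $\mathbb R^3$ by (7). Put
$$\zeta(x)=\tfrac13\nu^T(x-p),\qquad c=(\tfrac12-\ell,\,-\ell,\,\tfrac12-2\ell)^T.$$
Then $\nu^Tc=0$. For $\theta\in[0,\frac12]$ and $\sigma=\theta/(1-\theta)$,
$$x-J_\theta^{-1}G(x)=p+\big(v^++\sigma(1-v^-)\big)\nu. \tag{9}$$
With $\dagger$ denoting the Moore–Penrose inverse,
$$x-J_1^\dagger G(x)=p+\zeta(x)\nu+(1-v^-)c. \tag{10}$$

*Proof.* Since $e_2^T\nu=1$, we have $J_\theta^{-1}=(I+\sigma\nu e_2^T)J_0^{-1}$. Also $e_2^T(x-p-v^+\nu)=v^--1$. This gives (9).

Next, (7) can be written as $G(x)=J_1(x-p)-(1-v^-)J_0\nu$. The kernel of $J_1$ is spanned by $\nu$, and its range is the plane orthogonal to $(1,1,0)^T$. Direct multiplication gives
$$\nu^Tc=0,\qquad J_0\nu-J_1c=(\tfrac12,\tfrac12,0)^T. \tag{11}$$
Hence $J_1^\dagger J_0\nu=c$. Since $(I-J_1^\dagger J_1)(x-p)=\zeta(x)\nu$, we obtain (10). □

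These formulas show the mechanism. From the side $v<0$, the step aims at $p$, where $v=1$. From $p$, it aims at $p+c$, where $v=1-\ell<0$. Shortening either step only moves the iterate along the segment between these two points. The next lemma thickens the segment into a trap that also contains the inner steps.

**Lemma 4:** Let $R\ge1$, $\Lambda=1$, $b=12R+9$ and $\varepsilon=0$. There are $P>0$ and $\tau>0$ for which $\Omega$ contains a $((0,\tau],R)$-trap.

*Proof.* Here $\ell=2R+2$. Define the convex function
$$\phi(x)=|\zeta(x)|+\frac{v(x)}{4R}.$$
Take $x$ with $\phi(x)\le2R$. First perform (5) with $J_\theta^\dagger$ in place of $D_t(J_\theta)$, using (7) on all of $\mathbb R^3$.

Suppose $\theta\le\frac12$. Then either $\theta=0$ and $v(x)\le0$, or $v(x)=0$. By (9) and induction, for $1\le i\le R$,
$$y_i=p+j_i\nu,\qquad j_i=i(1+\sigma)-1\in[0,2R-1].$$
Thus $\phi(y_i)=j_i+(1+j_i)/(4R)\le2R-\frac12$.

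Suppose $\theta=1$. Then $v(x)\ge0$, so $|\zeta(x)|\le2R$. By (10), $\zeta(y_i)=\zeta(x)$ for all $i$, and
$$v(y_{i+1})=1+\zeta(x)-\ell\big(1-v(y_i)^-\big)\le-1.$$
Thus $\phi(y_i)\le2R-1/(4R)$ for $i\ge1$. Since $v(y_0)^-=0$, the same recursion bounds $|v(y_i)|$ for $1\le i\le R$ in terms of $R$ alone.

In both cases, therefore, $\|y_i-p\|\le E-1$ for $1\le i\le R$, where $E$ depends only on $R$. Put $P=E+1$ and
$$T=\{x:\ \phi(x)\le2R,\ \|x-p\|\le E\}.$$
This set is compact and convex, contains $p$, and lies in $\Omega$. For $x\in T$, the points $y_1,\dots,y_R$ lie in a fixed compact subset of $\operatorname{int}T$.

As $t\to0$, $D_t(J_\theta)\to J_\theta^\dagger$ uniformly in $\theta\in[0,\frac12]\cup\{1\}$. Indeed, $J_\theta$ is invertible on $[0,\frac12]$, and $\theta=1$ contributes a single matrix. Hence the points generated by (5) lie in $\operatorname{int}T$ for all $x\in T$ and all sufficiently small $t>0$. □

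**Theorem 1:** For every integer $R\ge1$ and every $W\ge1$, there is a symmetric positive definite $M\in\mathbb R^{3\times3}$ with the following property. For all $\mu>0$ and $\delta\in[1,2]$, there are $q\in\mathbb R^3$ and a compact convex set $T$ with nonempty interior such that, for $F(z)=Mz+q$:

1) every run of depth $R$ that starts in $T$ and satisfies
$$\mu\|H(x_k)\|^\delta\le t_k\le W\mu\|H(x_k)\|^\delta \tag{12}$$
remains in $T$;

2) $\inf\{\|V^TH(x)\|:\ x\in T,\ V\in\partial H(x)\}>0$.

Both conclusions persist if $F$ is replaced by a smooth mapping whose values and Jacobians are sufficiently close to those of $F$ on $\{2x^+:x\in T\}$.

*Proof.* Take the trap $T_0$, the vector $q_0=-2J_0p$ and the number $\tau$ from Lemma 4. By (8), there are constants with $0<h_-<\|G\|<h_+$ on $T_0$. Put
$$\mathcal T=\big[\tau W^{-1}(h_-/h_+)^2,\ \tau\big].$$
By Lemma 2, we can fix $\varepsilon>0$ so small that $T_0$ is still a $(\mathcal T,R)$-trap and the strict bounds on $\|G\|$ still hold. This fixes $M$.

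Given $\mu$ and $\delta$, choose $s>0$ with $W\mu(2sh_+)^\delta=4\tau$. Set $q=sq_0$ and $T=sT_0$. Then $T$ is a $(\mathcal T,R)$-trap, and $2sh_-<\|H\|<2sh_+$ on $T$. If $x_k\in T$, then (12) and $\delta\le2$ give $t_k/4\in\mathcal T$. Part 1) follows by induction.

Part 2) follows from the lower bound on $\|H\|$ and Lemma 1. The trap property, the strict residual bounds and the uniform invertibility of $V$ all survive small perturbations of $F$ and $F'$. □

**Corollary 1:** For every choice of the parameters of Algorithm NSLM, there is a problem satisfying Assumptions 1 and 2 of [1] on which the algorithm, with any admissible Jacobians, fails from a nonempty open set of starting points. It does not terminate, and $\inf_k\|V_k^TH(x_k)\|>0$. This remains true if its Steps 3 and 4 are replaced by any rule that picks a partial sum of the inner steps and a step size in $[0,1]$.

*Proof.* Apply Theorem 1 with $R=r$ and $W=1$. The mapping $F$ is Lipschitz and strongly monotone, so it is a uniformly continuous uniform P-mapping, and its Jacobian is a P-matrix. The mapping $H$ is piecewise affine, hence semismooth. The level sets of $\|H\|$ are bounded by Lemma 1. □

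*Remark 1:* The argument in [1] breaks down at its Lemma 5. That lemma is used to make arbitrary elements of $\partial H(x)$ and $\partial H(x+h)$ close when $h$ is small. Upper semicontinuity does not give this, and here $J_1-J_0$ is a fixed nonzero matrix.

*Remark 2:* The set $T_0$ does not depend on $\varepsilon$, whereas $\|x^*\|\to\infty$ as $\varepsilon\to0$. The iterates can therefore be prevented from covering any prescribed positive fraction of their initial distance to the solution.

Lemma 4 uses small LM parameters. For the one-step method, large ones can be included too.

**Theorem 2:** For every interval $\mathcal T=[t_-,t_+]\subset(0,\infty)$, some symmetric positive definite LCP of order three has an extreme $(\mathcal T,1)$-trap.

*Proof.* By Lemma 2, it suffices to find such a trap in $\Omega$ for $\varepsilon=0$. Take $b=1$, $P=3$ and
$$\eta=\frac1{10(1+2t_+)},\qquad \beta_0=\frac1{1+3t_+},\qquad \gamma=\frac{\beta_0\eta}4.$$
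Put $\xi=-\nu^T(x-p)/\Lambda=w-(u+v-1)/\Lambda$, and define the polytope
$$T=\{x:\ |u|\le1,\ \ -\eta\le v\le2,\ \ -\tfrac12+\eta+\gamma v\le\xi\le\tfrac12-\gamma v\}.$$
We let $\Lambda\to\infty$. All $O$-terms are uniform in $x\in T$ and $t\in\mathcal T$, and primes denote values at $y_1$. For large $\Lambda$ we have $|w|\le1$ on $T$, so $T\subset\Omega$.

*Case $\theta=0$.* Here $-\eta\le v\le0$ and $(J_0^TJ_0+tI)(y_1-p)=t(x-p)$. Hence $y_1=O(1)$, and
$$\begin{aligned}(3\Lambda^2+t)u'-\Lambda(v'-1+w')&=tu,\\ (1+t)(v'-1)-\Lambda u'&=t(v-1),\\ (1+t)w'-\Lambda u'&=tw.\end{aligned}$$
The first equation gives $\Lambda u'=(v'-1+w')/3+O(1/\Lambda)$, so $u'=O(1/\Lambda)$. Substitute this into the other two equations and take their sum and difference. With $N=(1+t)(1+3t)$, the result is
$$v'=v+\frac{(1+2t)(1-v)+tw}{N}+O(1/\Lambda),\qquad w'=(1-\beta)w+\beta w^*+O(1/\Lambda),$$
where
$$\beta=\frac{1+2t}{N}\in[\beta_0,1),\qquad w^*=-\frac{t(1-v)}{1+2t}.$$
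The fraction in the formula for $v'$ lies in $[\beta_0,1+\eta]$. Thus $-\eta<v'<2$ for large $\Lambda$.

Since $t/(1+2t)\le\frac12-5\eta$, we have $-\frac12+2\eta\le w^*\le0$. Also $-\frac12+\eta-\gamma\eta\le\xi\le\frac12+\gamma\eta$. Using $\beta\eta\ge4\gamma$, we obtain
$$-\tfrac12+\eta+3\gamma\le(1-\beta)\xi+\beta w^*\le\tfrac12-3\gamma.$$
The middle expression equals $\xi'+O(1/\Lambda)$. As $v'<2$, it follows that $y_1\in\operatorname{int}T$ for large $\Lambda$.

*Case $\theta=1$.* Here $v\ge0$. The step lies in the range of $J_1^T$, which is orthogonal to $\nu$. Hence $\xi'=\xi\in[-\frac12+\eta,\frac12]$.

Let $A$ be the affine mapping that agrees with (7) on $v\ge0$. Then
$$A(y_1)=(s,\ -s-1,\ \Lambda v'+w'-s)^T=:(a_1,a_2,a_3)^T,\qquad s=\Lambda(u'-v').$$
The point $y_1$ minimizes $\|A(y)\|^2+t\|y-x\|^2$. The point $\hat y$ with $(u,v,w)=(-\frac1{2\Lambda},0,-\frac12)$ minimizes $\|A\|$. Therefore $\|y_1-x\|\le\|\hat y-x\|=O(1)$.

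The first two rows of the optimality condition $J_1^TA(y_1)=t(x-y_1)$ now give
$$a_1-a_2-a_3=O(1/\Lambda),\qquad -a_1+a_2+2a_3=O(1/\Lambda).$$
Thus $a_3=O(1/\Lambda)$ and $s=-\frac12+O(1/\Lambda)$. It follows that
$$\Lambda v'=-\tfrac12-\xi+O(1/\Lambda)\le-\eta+O(1/\Lambda).$$
So $u'$ and $v'$ are $O(1/\Lambda)$, and $v'<0$ for large $\Lambda$. Since $v'<0$, both constraints on $\xi'$ hold strictly, and $y_1\in\operatorname{int}T$. □

## IV. SHARPNESS

In this section $F(z)=Mz+q$, where $M$ is a P-matrix, and $t>0$ is fixed. Let $\mathcal J$ be the set of matrices $M\Theta+I-\Theta$ with all $\theta_i\in\{0,1\}$. The next lemma is the standard differential-inclusion and chain-rule argument [10], [14], adapted to LM steps.

**Lemma 5:** Suppose there is $\kappa>0$ such that, for every nonempty $\mathcal S\subset\mathcal J$ and all convex weights $(\lambda_J)_{J\in\mathcal S}$, the relations
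$$d=-\sum_{J\in\mathcal S}\lambda_JD_t(J)g,\qquad Jd=h\quad\text{for all }J\in\mathcal S \tag{13}$$
imply $g^Th\le-\kappa\|g\|^2$. Then, for all $q$ and $x_0$, some extreme run of depth one with constant normalized parameter $t$ converges to $x^*$.

*Proof.* Suppose $G(x_0)\ne0$. Take $N$ steps of size $1/N$ from $x_0$, with any extreme matrices. Each step multiplies $\|G\|$ by at most $1+L/N$, where $L$ depends only on $M$ and $t$. So all residuals are at most $e^L\|G(x_0)\|$, and the interpolating polygons on $[0,1]$ are uniformly Lipschitz.

These are Euler polygons of the inclusion
$$\dot x\in-\operatorname{conv}\{D_t(J)G(x):\ J\text{ extreme at }x\}.$$
Its right side is upper semicontinuous with nonempty compact convex values. For such an inclusion, every uniform limit of Euler polygons with mesh tending to zero is a solution [15, §7]. By the Arzelà–Ascoli theorem, such a limit $x(\cdot)$ exists along a subsequence.

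At almost every time, each vanishing coordinate of $x(\cdot)$ has derivative zero. At these times the derivative of $G(x(\cdot))$ equals $J\dot x$ for every $J$ extreme at $x$. Thus (13) holds with $g=G(x)$ and $d=\dot x$, and integration gives $\|G(x(1))\|\le e^{-\kappa}\|G(x_0)\|$.

Consequently $\|G(x_N)\|\le e^{-\kappa/2}\|G(x_0)\|$ for some $N$. Repeat the construction from $x_N$. The residuals within each block are at most $e^L$ times the first one, so $G(x_k)\to0$. Lemma 1 gives $x_k\to x^*$. □

**Theorem 3:** Let $M$ be a P-matrix of order $n$. The conclusion of Lemma 5 holds in each of the following cases:

1) $t$ is sufficiently large, depending only on $M$;

2) $M$ is positive definite and $t$ is sufficiently small, depending only on $M$;

3) $n\le2$ and $t>0$ is arbitrary.

*Proof.* Assume (13).

1) Put $\bar J=\sum\lambda_JJ$, so that $h=\bar Jd$. Since $tD_t(J)=J^T+O(1/t)$,
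$$t\,g^Th=-\|\bar J^Tg\|^2+O(1/t)\|g\|^2.$$
Lemma 1 bounds $\bar J^{-1}$ uniformly, which gives the required inequality.

2) Put $B=\sum\lambda_JJ^{-1}$. We first show that $B$ is nonsingular. Suppose $Bf=0$. For $J=M\Theta+I-\Theta$ in $\mathcal S$, let $a_J=\Theta J^{-1}f$ and $b_J=(I-\Theta)J^{-1}f$. Then $Ma_J+b_J=f$ and $a_J^Tb_J=0$. The weighted means satisfy $\bar a+\bar b=0$, so $f=M\bar a-\bar a$. By convexity of $a\mapsto a^TMa$,
$$\bar a^TM\bar a-\|\bar a\|^2=\bar a^Tf=\sum\lambda_Ja_J^TMa_J\ge\bar a^TM\bar a.$$
Hence $\bar a=0$ and $f=0$. By compactness, $B^{-1}$ is uniformly bounded.

Now (13) gives both $d=Bh$ and $d=-Bg+O(t)\|g\|$. Thus $h=-g+O(t)\|g\|$, which suffices.

3) For $n=1$, the numbers $J$ and $D_t(J)$ are positive and the claim is immediate. For $n=2$, the adjugate is linear, and $\langle X,Y\rangle=\operatorname{tr}(\operatorname{adj}(X)Y)$ is a symmetric bilinear form with
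$$\langle X,X\rangle=2\det X,\qquad \langle X^{-1},Y^{-1}\rangle=\frac{\langle X,Y\rangle}{\det X\det Y}.$$
We have $D_t(J)^{-1}=J+tJ^{-T}$ and $\det D_t(J)>0$. For $J,K\in\mathcal J$, expansion gives
$$\langle J+tJ^{-T},K+tK^{-T}\rangle=\langle J,K\rangle\Big(1+\frac{t^2}{\det J\det K}\Big)+t\operatorname{tr}(J^TK)\Big(\frac1{\det J}+\frac1{\det K}\Big).$$
Here $\langle J,K\rangle=\det[Je_1,Ke_2]+\det[Ke_1,Je_2]>0$, because both matrices belong to $\mathcal J$. Also $\operatorname{tr}(J^TK)>0$, because $(Je_i)^TKe_i$ equals $1$, $M_{ii}$ or $\|Me_i\|^2$. Hence $\langle D_t(J),D_t(K)\rangle>0$. By bilinearity, $\bar D=\sum\lambda_JD_t(J)$ has positive determinant.

Linearity of the adjugate now yields
$$g=-\bar D^{-1}d=-\sum\lambda_J\frac{\det D_t(J)}{\det\bar D}(J+tJ^{-T})d.$$
Taking the inner product of each term with $h=Jd$ gives
$$g^Th=-\Big(\sum\lambda_J\frac{\det D_t(J)}{\det\bar D}\Big)\big(\|h\|^2+t\|d\|^2\big).$$
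By compactness, the first factor is bounded away from zero and $\|g\|\le C\|d\|$. This proves the required inequality. □

**Corollary 2:** Let $\mathcal T\subset(0,\infty)$ be nonempty and let $n\ge1$. The following statements are equivalent:

1) For every symmetric positive definite LCP of order $n$ and every $x_0$, some extreme run of depth one with parameters in $\mathcal T$ converges to the zero of $H$.

2) $n\le2$, or $\inf\mathcal T=0$, or $\sup\mathcal T=\infty$.

*Proof.* Condition 2) is unaffected by normalizing the parameters, and it implies 1) by Theorem 3. If 2) fails, then $n\ge3$ and $\mathcal T$ lies in a compact subinterval of $(0,\infty)$. Take the matrix $M$ of Theorem 2, and replace it by $\operatorname{diag}(M,I)$ if $n>3$. The first three coordinates of any run then form a run for $M$. If they start in the trap, they remain there, so 1) fails. □

## V. A NUMERICAL EXAMPLE

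The following instance has no unspecified constants, and we verify it by direct estimates. Take $\Lambda=1$, $\ell=2$, $b=9$, $P=3$ and $\varepsilon=10^{-6}$, that is,
$$M=\begin{pmatrix}1&-1&-9\\-1&1+10^{-6}&10\\-9&10&10^6+82\end{pmatrix},\qquad q=\begin{pmatrix}-6\\4\\60\end{pmatrix}.$$
Then $x^*=(10^6+3,\,10^6,\,-10^6-3)^T$. Let $T$ be the convex hull of two closed balls: one of radius $0.1$ about $p=(3,1,-3)^T$, and one of radius $0.5$ about $p+c=(1.5,-1,-6.5)^T$.

**Proposition 1:** Every extreme run of depth one with $x_0\in T$ and $t_k=3\cdot10^{-5}\|H(x_k)\|$ remains in $T$.

*Proof.* Let $x\in T$. Since $\|c\|<4.4$, both $\|x-p\|$ and $\|x-p-c\|$ are less than $5$.

At the centres $p$ and $p+c$, the affine piece of $G$ for $v\le0$ has norms at most $0$ and $10.2$. The piece for $v\ge0$ has norms at most $10.1$ and $0.8$. Since $\|J_0\|<9.3$ and $\|J_1\|<13.7$, both pieces have norm less than $15$ on both balls, hence on $T$. By (8), $\|G(x)\|>0.7$. The normalized parameter therefore satisfies $10^{-5}\le t\le2.25\cdot10^{-4}$.

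If $\theta=0$, then $\|J_0^{-1}\|^2\le85$ gives $\|y_1-p\|\le85t\|x-p\|<0.1$.

Let $\theta=1$. The point $x$ lies within $0.1+0.4s$ of $p+sc$ for some $s\in[0,1]$, and $v\ge0$ forces $s\le11/16$. Since $\nu^Tc=0$, the point $\hat y=p+c+\zeta(x)\nu$ lies within $0.4$ of $p+c$. By (7) and (11),
$$G(x)=J_1(x-\hat y)+g,\qquad g=-(\tfrac12,\tfrac12,0)^T+\varepsilon v(\hat y)e_2.$$
Consequently,
$$y_1-\hat y=t(J_1^TJ_1+tI)^{-1}(x-\hat y)-D_t(J_1)g. \tag{14}$$

Let $Q$ be the value of $J_1^TJ_1$ at $\varepsilon=0$. Its two nonzero eigenvalues have sum $186$ and product $6$, so both are at least $1/31$. The vector $x-\hat y$ is the projection of $x-p-c$ onto $\nu^\perp$. Thus $x-\hat y=Qf$ with $\|f\|\le155$. Since $\|J_1^TJ_1-Q\|\le3\varepsilon$, the first term in (14) has norm at most $155(t+3\varepsilon)<0.036$.

Finally, $J_1^T(1,1,0)^T=\varepsilon e_2$, $|v(\hat y)|\le1.4$ and $\|D_t(J_1)\|\le1/(2\sqrt t)$. So the second term has norm at most $\varepsilon/(2t)+0.7\varepsilon/\sqrt t<0.051$. Hence $\|y_1-p-c\|<0.5$. In both cases $y_1\in T$, and convexity completes the proof. □

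## VI. CONCLUSIONS

The global convergence theorem of [1] fails already for symmetric positive definite LCPs of order three. No rule for shortening the steps repairs it. Neither does a bounded number of Shamanskii steps, or an adjustment of $\mu$ within a prescribed compact range. For the one-step method with B-subdifferential Jacobians, Corollary 2 identifies exactly the dimensions and parameter sets for which suitable step sizes always exist.

The matrices in our examples are ill-conditioned and depend on the prescribed ranges. The results do not cover steps longer than one, selections $\theta_i\in(\frac12,1)$ at exact kinks, or schemes that may enlarge the LM parameter without bound. We leave open the smallest condition number that admits a trap, and whether Corollary 2 extends to every depth.
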